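# The number of episodes needed for data-based stabilization of linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown discrete-time linear time-varying system with $n$ states and $m$ inputs is to be stabilized by linear state feedback, with no added probing signal. We ask how often the gain must be changed. The only prior knowledge is a bound on the disturbance and a bound $\Gamma$ on the norms and Riccati solutions of the frozen-time models. We construct a deterministic event-triggered law that changes the gain at most $(m+1)(1+N+V/r)$ times, where $N$ counts the jumps of the plant, $V$ is the length of its slow drift, and $r$ depends only on $\Gamma$. The law solves only convex programs, and its data window is independent of $n$. When the variations are slow enough on average, the state converges exponentially to a ball proportional to the disturbance bound. For $n>m$, $\Gamma\ge5$ and a nonzero disturbance bound, we prove that $m+1$ updates per jump is exactly optimal among deterministic laws. A randomized law needs only $2+\varepsilon$ updates per jump in expectation, for all $n$ and $m$, and no constant below $2$ works for all $n$, $m$ and $\Gamma$.

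## I. Introduction

Direct data-driven methods compute a stabilizing gain from measured trajectories [2], [3]. When the plant changes over time, the gain must be recomputed during operation, from data that the controller itself has produced. Each recomputation has a cost, so it is desirable to make as few as possible. Yet a gain that is held fixed reveals nothing about how the plant would respond to another one. This paper determines how many updates this conflict makes unavoidable.

Existing schemes for unknown linear time-varying (LTV) systems mostly update at every step [4], [6], [7] or periodically [5]. They rely on added excitation, on the feasibility of a data-based program, or on a known convex set of stabilizable models. Switching and supervisory controllers [8], [9] update less often, but search a family of candidates that covers the whole uncertainty set. Iannelli and Postoyan [1] proposed to update the gain only when a Lyapunov-like function stops decreasing, and called such an update an *episode*. Their stability conditions are stated along the closed-loop solutions, and their result for recurring variations assumes that the design program is feasible whenever it is called. They leave open how to secure informative data, how to choose the data window, and how to obtain general conditions on the plant alone.

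We address these questions for plants whose frozen-time models are bounded and uniformly stabilizable, as measured by a known number $\Gamma$, under arbitrary disturbances with a known bound (Section III). We first observe that the update rule of [1] can never change a gain that has been held for one full window. We therefore develop a different design map (Section IV) and triggering condition (Section V). They lead to three results.

- A deterministic law makes at most $(m+1)(1+N+V/r)$ episodes on a plant with $N$ jumps and slow drift of length $V$. It is exponentially stabilizing, up to the disturbance level, under an average bound on these variations. None of the constants depends on $n$ (Section VI).
- A randomized law replaces the factor $m+1$ by $2+\varepsilon$ in expectation, with constants that now depend on $n$, $m$ and $\varepsilon$ as well (Section VII).
- Both factors are optimal when the disturbance bound is nonzero (Section VIII). For $n>m$ and $\Gamma\ge5$, the deterministic minimax number of episodes on plants with $N$ changes is exactly $(m+1)(N+1)$. For $n\le m$, the factor lies between $m$ and $m+1$. Outside the case $n=m=1$, the best randomized factor tends to $2$ as $\Gamma\to\infty$.

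The closest earlier results concern time-invariant plants. Switching among regulators is a classical way to restore closed-loop identifiability [10]. Faradonbeh, Tewari and Michailidis [11] learn a stabilizing gain from $1+\lceil m/n\rceil$ random gains, using stochastic noise of full-rank covariance to excite the state. Here the disturbance may be adversarial or absent, and the plant need not be identifiable. The methods of [12], [13] probe one input channel at a time and subtract a predicted free response, an idea that we reuse. They require spectral conditions on the state matrix, apply open-loop impulses, and return a periodic controller. The works [14], [15] study the length of an experiment, as opposed to the number of gains. We are not aware of earlier matching upper and lower bounds on the number of gain updates needed for stabilization.

## II. Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $|\cdot|_1$ is the $\ell^1$ norm. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. For times and indices, $[s,k]=\{s,\dots,k\}$. When a convex program has several solutions, we take the one of least Euclidean norm.

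## III. Modeling and objectives

### A. Plant

Consider
$$x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\tag{1}$$
with measured state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^m$ and unknown $\Theta(k):=[A(k)\ B(k)]$.

For a stabilizable pair $\Theta=[A\ B]$, let $P$ be the stabilizing solution of the Riccati equation with identity weights, $K_*$ the LQR gain, and $F_*:=A+BK_*$. For $\Gamma\ge2$, let $\mathcal S_\Gamma$ be the set of stabilizable pairs with $\|\Theta\|\le\Gamma$ and $P\preceq\Gamma I$.

**Standing Assumption.** Numbers $\Gamma\ge2$ and $\bar w\ge0$ are known such that $\Theta(k)\in\mathcal S_\Gamma$ and $|w(k)|\le\bar w$ for all $k$. □

We use the following standard facts [16]. The matrix $P$ is continuous on the open set of stabilizable pairs, so every compact set of such pairs lies in some $\mathcal S_\Gamma$. For all $x,u$ and $x^+=Ax+Bu$,
$$|x|^2+|u|^2+x^{+\top}Px^+-x^\top Px=(u-K_*x)^\top(I+B^\top PB)(u-K_*x).\tag{2}$$
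In particular $P=I+K_*^\top K_*+F_*^\top PF_*$. On $\mathcal S_\Gamma$ this gives
$$\|K_*\|\le\sqrt\Gamma,\qquad\|F_*^t\|\le\sqrt\Gamma\rho^t,\qquad\rho:=\sqrt{1-1/\Gamma}.\tag{3}$$
Passing to the limit in the same Lyapunov equation shows that $\mathcal S_\Gamma$ is compact.

### B. Episodes and plant variations

An *update law* applies $u(k)=K(k)x(k)$, where $K(k)$ is a function of $x(0),\dots,x(k)$. A *randomized* law may also use random draws. A time $k\ge1$ is an *episode* if $K(k)\ne K(k-1)$, and $J(k)$ is the number of episodes in $[1,k]$.

Let $\Delta(i):=\|\Theta(i+1)-\Theta(i)\|$. Given $0<\delta\le r$, call $i$ a *jump* if $\Delta(i)>\delta$. Let $N(s,k)$ be the number of jumps in $[s,k-1]$, and let $V(s,k)$ be the sum of $\Delta(i)$ over the other $i\in[s,k-1]$. Define
$$\nu(s,k):=N(s,k)+V(s,k)/r.$$
This quantity is additive over adjacent intervals, and each change of the plant contributes at most $1$ to it. Stability will be established under the average condition
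$$\nu(s,k)\le\nu_0+(k-s)/T_a\qquad\text{for all }0\le s\le k,\tag{4}$$
where $\nu_0\ge0$ is arbitrary and unknown. The objective is to stabilize (1) while keeping $J$ as small as possible.

### C. A limitation of certified updates

Let $\widehat X$, $U$ and $X$ collect the last $T$ states, inputs and successor states, and let $Z=\left[\begin{smallmatrix}\widehat X\\U\end{smallmatrix}\right]$. By [1, Property 1], a new gain $K'$ must satisfy one quadratic Lyapunov bound for all models in a nonempty set of the form
$$\mathcal E=\{M=[M_A\ M_B]:(MZ-X)(MZ-X)^\top\preceq F\}.$$
In particular, $M_A+M_BK'$ is bounded over $\mathcal E$. The next observation is a variant of an informativity argument in [3].

**Proposition 1.** If $U=K\widehat X$, $\mathcal E\neq\emptyset$, and $M_A+M_BK'$ is bounded over $\mathcal E$, then $K'=K$. □

**Proof:** We have $[-K\ I]Z=0$, so adding $Y[-K\ I]$ to a model keeps it in $\mathcal E$, for any $Y\in\mathbb R^{n\times m}$. This adds $Y(K'-K)$ to $M_A+M_BK'$. Boundedness forces $K'=K$. ■

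Thus, in the scheme of [1], a gain that has been used for $T$ consecutive steps is used forever. Some episodes must be spent on learning.

## IV. Controller design

The design map uses only the first few Markov parameters of the loop closed by a gain $K_0$.

Let $\widehat G=(\widehat G_1,\dots,\widehat G_H)$ be matrices in $\mathbb R^{n\times m}$. For $U_1,\dots,U_{H-1}\in\mathbb R^{m\times m}$, define recursively
$$X_t=\widehat G_t+\sum_{s=1}^{t-1}\widehat G_{t-s}(U_s-K_0X_s),\qquad t\in[1,H].$$
First solve the least-squares problem
$$\min_{U_1,\dots,U_{H-1}}\ \sum_{t=1}^{H-1}\big(\|X_t\|_F^2+\|U_t\|_F^2\big)+\Gamma\|X_H\|_F^2.\tag{5}$$
Then fit a static gain to its solution:
$$\mathcal L_\Gamma(K_0,\widehat G):=\operatorname*{argmin}_{\|K\|\le\sqrt\Gamma}\ \max_{t\in[1,H-1]}\|U_t-KX_t\|.\tag{6}$$
Both programs are convex and have a solution for any data.

**Proposition 2.** There exist $H\ge2$, $\varepsilon_0>0$, $C_0\ge1$ and $\sigma_0\in(\rho,1)$, depending only on $\Gamma$, with the following property. Let $[A\ B]\in\mathcal S_\Gamma$, $\|K_0\|\le\sqrt\Gamma$ and
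$$\|\widehat G_t-(A+BK_0)^{t-1}B\|\le\varepsilon_0,\qquad t\in[1,H].$$
Let $K=\mathcal L_\Gamma(K_0,\widehat G)$. Then any product of $t$ matrices, each within $\varepsilon_0$ of $A+BK$, has norm at most $C_0\sigma_0^t$. □

The proof is in the appendix.

## V. Episode-triggering

### A. Main idea

A change of gain is informative if we know what the state would have done without it. We therefore probe only when two conditions hold: the state has stopped decaying, and its free response can be predicted from recent data. The key fact is that, while the plant varies slowly, the first condition cannot hold often unless the second also occurs.

Take parameters $\sigma\in(0,1)$, $\tau>0$, $\Omega\ge1$ and $T\ge H$. In the spirit of dynamic event-triggering [17], introduce
$$\xi(0)=\max\{|x(0)|,\Omega\bar w\},\qquad\xi(k)=\max\{\sigma\xi(k-1),|x(k)|,\Omega\bar w\}.$$
We exclude the trivial case $x(0)=0$, $\bar w=0$, so that $\xi>0$.

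A time $k\ge1$ is an *alarm* if $|x(k)|>\max\{\sigma\xi(k-1),\Omega\bar w\}$. At an alarm,
$$\xi(k)=|x(k)|,\qquad\xi(k-t)\le\sigma^{-t}|x(k)|\quad\text{for }t\in[0,k].\tag{7}$$
An alarm $k\ge T$ is *regular* if $y:=x(k)/|x(k)|$ satisfies
$$\Big|y-\sum_{i=k-T}^{k-H}c_i\frac{x(i)}{\xi(i)}\Big|\le\tau\quad\text{for some }c\text{ with }|c|\le1.\tag{8}$$
This is a convex feasibility test. At a regular alarm, define the predicted and observed responses
$$p_t:=\sum_{i=k-T}^{k-H}c_i\frac{x(i+t)}{\xi(i)},\qquad q_t:=\frac{x(k+t)}{|x(k)|},\qquad t\in[0,H].\tag{9}$$

Suppose that $\|K(k)\|\le\kappa$ for all $k$, and put $\Lambda:=\Gamma(1+\kappa)+1$. Then $\xi(k)\le\Lambda\xi(k-1)$. Let $\pi(s,k)$ be the product over $t\in[s+1,k]$ of a factor $\Lambda$ if $t$ is an alarm and $\sigma$ otherwise. By induction,
$$|x(k)|\le\xi(k)\le\max\Big\{\pi(0,k)|x(0)|,\ \Omega\bar w\max_{0\le s\le k}\pi(s,k)\Big\}.\tag{10}$$

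### B. Properties of the triggering condition

**Proposition 3.** Let $\kappa,H,C_0\ge1$, $\sigma_0\in[\rho,1)$ and $\theta\in(0,\frac12]$, and set $\sigma=(1+\sigma_0)/2$. There exist $\tau$, $\Omega$, $T\ge H$ and $\delta\in(0,\theta]$, depending only on these numbers, $\Gamma$ and $m$, such that the following holds along any solution with $\|K(\cdot)\|\le\kappa$.

(i) If $s\ge T$, $N(s-T,s+T)=0$, and $[s+1,s+T]$ contains no regular alarm, then $\pi(s,s+T)\le\sigma^{T/2}$.

(ii) Let $k$ be a regular alarm with $N(k-T,k+H)=0$. Suppose the gain equals $K$ on $[k-T,k-1]$ and $K'$ on $[k,k+H-1]$. Then, with $[A\ B]=\Theta(k-1)$,
$$|p_t-(A+BK)^ty|\le\theta,\qquad|q_t-(A+BK')^ty|\le\theta,\qquad t\in[0,H].$$

(iii) Let $k\ge T$. If, for every $t$, all products of $t$ of the closed-loop matrices used on $[k-T,k-1]$ have norm at most $C_0\sigma_0^t$, then $k$ is not an alarm.

Moreover, $T=O(m\log^2(m/\theta))$ and $1/\delta=O(T^{3/2}/\theta)$, with implied constants depending only on $\Gamma,\kappa,H,C_0,\sigma_0$. □

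**Proof:** In this proof, $C$ and $C_1$ depend only on $\Gamma,\kappa,H,C_0,\sigma_0$. Set $\tau=\theta/(2\Lambda^H)$. Let $d$, and then $h$, be the least positive integers with
$$2^d\ge1+\frac{4d}{\tau^2},\qquad\sqrt\Gamma\Big(\frac\rho\sigma\Big)^h\le\frac{\tau}{8\sqrt{dmh}},$$
and put $M=dmh$. Let $T$ be the least integer with
$$(\Lambda/\sigma)^{HM}\le\sigma^{-T/2},\qquad C_0(\sigma_0/\sigma)^T\le\tfrac13.$$
Then $T\ge2HM$. Finally, for a large $C_1\ge1$, set
$$\zeta=\frac{\tau}{C_1\sqrt T},\qquad\delta=\frac\zeta T,\qquad\Omega=\frac1\zeta.$$
Both $d$ and $h$ are $O(\log(m/\theta))$, which gives the stated orders.

Whenever $\|\Theta(i)-[A\ B]\|\le\zeta$, we can write
$$x(i+1)=Ax(i)+Bu(i)+e(i),\qquad|e(i)|\le(2+\kappa)\zeta\,\xi(i).\tag{11}$$

(i) Take $[A\ B]=\Theta(s)$, so that (11) holds on $[s-T,s+T]$. Let
$$\mathcal K=\operatorname{im}[B\ \ F_*B\ \cdots\ F_*^{h-1}B],$$
which has dimension at most $mh$. Write $Ax+Bu=F_*x+B(u-K_*x)$ and iterate (11) over $h$ steps. At an alarm $k\in[s+1,s+T]$, (3) and (7) give
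$$\operatorname{dist}\Big(\frac{x(k)}{|x(k)|},\mathcal K\Big)\le\sqrt\Gamma\Big(\frac\rho\sigma\Big)^h+\frac{\sqrt\Gamma(2+\kappa)\zeta}{\sigma-\rho}\le\frac{\tau}{4\sqrt M},\tag{12}$$
if $C_1$ is large enough. Thus all alarm directions lie near one subspace whose dimension is bounded independently of $n$.

Suppose $[s+1,s+T]$ contains at least $HM$ alarms. Select $M$ of them, at least $H$ steps apart. Let $y_1,\dots,y_M$ be their directions in chronological order, and let $\bar y_i$ be the orthogonal projection of $y_i$ onto $\mathcal K$, viewed in $\mathbb R^{mh}$.

We apply the elliptical potential argument, as in [18]. Put $\mu=\tau^2/4$ and $W_i=\mu I+\sum_{l<i}\bar y_l\bar y_l^\top$. The determinant lemma and the inequality of arithmetic and geometric means give
$$\prod_{i=1}^M(1+\bar y_i^\top W_i^{-1}\bar y_i)=\frac{\det W_{M+1}}{\mu^{mh}}\le\Big(1+\frac d\mu\Big)^{mh}\le2^M.$$
Hence $\bar y_i^\top W_i^{-1}\bar y_i\le1$ for some $i$. With $v=W_i^{-1}\bar y_i$ and $c_l=\bar y_l^\top v$ for $l<i$,
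$$\bar y_i=\mu v+\sum_{l<i}c_l\bar y_l,\qquad\mu|v|^2+|c|^2\le1.$$
Together with (12), this yields
$$\Big|y_i-\sum_{l<i}c_ly_l\Big|\le\frac\tau2+\frac{\tau(1+\sqrt M)}{4\sqrt M}\le\tau.$$
The $i$-th selected alarm is therefore regular, a contradiction. So there are fewer than $HM$ alarms, and $\pi(s,s+T)\le\sigma^T(\Lambda/\sigma)^{HM}\le\sigma^{T/2}$.

(ii) Now (11) holds on $[k-T,k+H-1]$, and $\xi(i+t)\le\Lambda^t\xi(i)$. For $i\in[k-T,k-H]$ and $t\le H$, we obtain
$$|x(i+t)-(A+BK)^tx(i)|\le C\zeta\,\xi(i).$$
By (8) and $|c|_1\le\sqrt T$,
$$|p_t-(A+BK)^ty|\le\Lambda^H\tau+C\sqrt T\zeta\le\theta$$
for large $C_1$. The same estimate with $i=k$ and $K'$ bounds the error in $q_t$ by $C\zeta\le\theta$.

(iii) If $k$ were an alarm, (7) would give
$$|x(k)|\le C_0\sigma_0^T|x(k-T)|+\frac{C_0\bar w}{1-\sigma_0}\le\Big(\frac13+\frac{C_0}{(1-\sigma_0)\Omega}\Big)|x(k)|.$$
Since $\Omega\ge C_1$ and $x(k)\ne0$, this is impossible for large $C_1$. ■

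### C. Lyapunov property

**Lemma 1.** In the setting of Proposition 3, let $\mathcal T$ be a set of times that meets $[t-T,t]$ for every regular alarm $t$. Let $E(s,k)$ be the number of its elements in $[s,k]$. Then
$$\pi(s,k)\le\sigma^{(k-s)/2}\,(\Lambda/\sigma)^{T(2+3E(s,k)+3N(s,k))}.\qquad\square$$

**Proof:** Cut $[s+1,k]$ into consecutive frames $[s'+1,s'+T]$ and a shorter remainder. Call a frame good if it is not the first, $N(s'-T,s'+T)=0$, and $[s'-T,s'+T]$ does not meet $\mathcal T$. A good frame contains no regular alarm, so it contributes at most $\sigma^{T/2}$ by Proposition 3(i).

Each jump and each element of $\mathcal T$ spoils at most three frames. There are thus at most $2+3E(s,k)+3N(s,k)$ other pieces. A piece of length $l\le T$ contributes at most $\Lambda^l\le\sigma^{l/2}(\Lambda/\sigma)^T$. ■

## VI. Stability guarantees and number of episodes

### A. The update law

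Take $H,\varepsilon_0,C_0,\sigma_0$ from Proposition 2. Let $r\in(0,\frac12]$ be a number fixed in Lemma 2 below, and set
$$\kappa=\sqrt\Gamma+1,\qquad\alpha=r/m,\qquad\theta=r^2m^{-3/2}.$$
Take $\sigma,\tau,\Omega,T,\delta$ from Proposition 3.

**Algorithm 1.** Start with $K=0$, regard time $0$ as a redesign, and repeat the following cycle.

1. *Wait.* Let $k_0$ be the first alarm at least $T$ steps after the last redesign. This time *opens* the cycle. Keep the current gain and call it $K_0$.
2. *Probe.* For $j=1,\dots,m$, let $k_j$ be the first regular alarm with $k_j\ge k_{j-1}+T$. With $y=x(k_j)/|x(k_j)|$, switch at $k_j$ to
$$K_j=K_{j-1}+\alpha e_jy^\top.$$
After $H$ steps, form (9) and solve
$$\alpha\sum_{s=0}^{t-1}(y^\top q_s)\,g^j_{t-s}=q_t-p_t,\qquad t\in[1,H],\tag{13}$$
for $g^j_1,\dots,g^j_H$. This system is triangular, with $y^\top q_0=1$.
3. *Redesign.* At time $k_m+H$, switch to $\mathcal L_\Gamma(K_0,\widehat G)$, where $\widehat G_t=[g_t^1\ \cdots\ g_t^m]$.

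If an awaited alarm never occurs, the current gain is kept. A cycle contains at most $m+1$ episodes, and every gain has norm at most $\sqrt\Gamma+m\alpha\le\kappa$.

The opening alarm costs no episode. Its role is to keep the plant change that caused it out of the data used by the cycle.

### B. One cycle

**Lemma 2.** If $r$ is small enough, depending only on $\Gamma$, then the opening times $k_0<k_0'$ of any two consecutive cycles satisfy $\nu(k_0,k_0')\ge1$. □

**Proof:** Suppose that $N(k_0,k_0')=0$ and $V(k_0,k_0')<r$. In this proof, $C$ depends only on $\Gamma$. Put $[A_0\ B_0]=\Theta(k_0)$ and $[A_j\ B_j]=\Theta(k_j-1)$ for $j\in[1,m]$, and define
$$G_t^0=(A_0+B_0K_0)^{t-1}B_0,\qquad G_t^j=(A_j+B_jK_{j-1})^{t-1}B_j.$$

*One column.* Fix $j$, and let $F=A_j+B_jK_{j-1}$ and $F'=F+\alpha B_je_jy^\top$. Variation of constants gives
$$\alpha\sum_{s=0}^{t-1}(y^\top F'^sy)\,G^j_{t-s}e_j=F'^ty-F^ty.$$
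Proposition 3(ii) applies at $k_j$, because $[k_j-T,k_j+H]\subset[k_0,k_0']$. Subtracting the last identity from (13) yields
$$\Big|\sum_{s=0}^{t-1}(y^\top q_s)(g^j_{t-s}-G^j_{t-s}e_j)\Big|\le C\theta/\alpha.$$
Here $y^\top q_0=1$ and $|y^\top q_s|\le\Lambda^H$. By induction on $t\le H$,
$$|g_t^j-G_t^je_j|\le C\theta/\alpha.\tag{14}$$

*All columns.* The columns refer to different plants and gains. Summation by parts gives
$$\sum_{j=1}^mG_t^je_je_j^\top-G_t^0=\sum_{i=1}^m(G_t^i-G_t^{i-1})\sum_{j=i}^me_je_j^\top.$$
The inner sums are orthogonal projections. The map $(A,B,K)\mapsto(A+BK)^{t-1}B$ is $C$-Lipschitz on the bounded sets in question. Hence the right-hand side has norm at most $C(V(k_0,k_0')+m\alpha)$. With (14),
$$\|\widehat G_t-G_t^0\|\le C\big(r+m\alpha+\sqrt m\,\theta/\alpha\big)=3Cr.$$

*Conclusion.* Fix $r$ so that $3Cr\le\varepsilon_0$ and $(1+\kappa)r\le\varepsilon_0$. Proposition 2 then applies to $[A_0\ B_0]$ and the redesigned gain $K$. This gain is in use on $[k_0'-T,k_0'-1]$, where the closed-loop matrices lie within $(1+\kappa)r$ of $A_0+B_0K$. By Proposition 3(iii), $k_0'$ is not an alarm, a contradiction. ■

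### C. Main result

**Theorem 1.** There exist $r,\lambda\in(0,1)$, depending only on $\Gamma$, and numbers $T$, $T_a$ and $\delta\le r$, depending only on $m$ and $\Gamma$, such that Algorithm 1 has the following properties. They hold for every $n$, every $x(0)$, and every plant and disturbance satisfying the Standing Assumption.

(i) For all $k$, $\|K(k)\|\le\sqrt\Gamma+1$ and
$$J(k)\le(m+1)\Big(1+N(0,k)+\frac{V(0,k)}r\Big).$$

(ii) If (4) holds, then
$$|x(k)|\le c\max\{\lambda^k|x(0)|,\bar w\}\qquad\text{for all }k,$$
where $c$ depends only on $m$, $\Gamma$ and $\nu_0$.

For fixed $\Gamma$, we have $T=O(m\log^2(2m))$, $T_a=O(m^2\log^2(2m))$ and $1/\delta=O(m^3\log^3(2m))$. □

**Proof:** By Lemma 2 and additivity, at most $1+\nu(s,k)$ cycles open in $[s,k]$. Taking $s=0$ gives (i).

For (ii), let $\mathcal T$ consist of the opening, probing and redesign times of all cycles. Then $E(s,k)\le(m+2)(2+\nu(s,k))$. If $t$ is a regular alarm and $\mathcal T$ does not meet $[t-T,t-1]$, the algorithm is waiting for an alarm and accepts $t$, so $t\in\mathcal T$. Lemma 1 therefore applies and gives
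$$\pi(s,k)\le\sigma^{(k-s)/2}(\Lambda/\sigma)^{20mT(1+\nu(s,k))}.$$
Set $T_a=80mT\ln(\Lambda/\sigma)/\ln(1/\sigma)$ and $\lambda=\sigma^{1/4}$. Under (4),
$$\pi(s,k)\le(\Lambda/\sigma)^{20mT(1+\nu_0)}\lambda^{k-s},$$
and (10) gives (ii). The orders of $T$ and $\delta$, and the inequality $\delta\le\theta\le r$, come from Proposition 3. ■

Item (i) places no restriction on how the plant varies, and condition (4) involves the plant alone. Neither item assumes controllability, rich data or an initial stabilizing gain. On a time-invariant plant, the gain changes at most $m+1$ times, whatever the admissible disturbance.

## VII. Randomized updates

Algorithm 1 spends one episode on each input channel. A single random change of gain can replace all of them. It reduces the plant to a stabilizable single-input system and, at the same time, reveals the Markov parameters of that system.

In this section, $\Theta(k)$ and $w(k)$ may be random and may depend on $K(0),\dots,K(k)$. Each draw made by the law is independent of everything that precedes it.

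### A. One random switch

Given $[A\ B]\in\mathcal S_\Gamma$, a gain $K$ and a unit vector $y$, draw $K'$ uniformly from the unit ball of $\mathbb R^{m\times n}$. Put
$$F'=A+BK',\qquad b=B(K'-K)y.$$

**Lemma 3.** Fix $n,m,\Gamma$ and $\bar\kappa,\eta>0$. The following statements hold with constants that are uniform over $[A\ B]\in\mathcal S_\Gamma$, $\|K\|\le\bar\kappa$ and $|y|=1$.

(i) There is $\Gamma'\ge2$ such that, with probability at least $1-\eta/2$, the single-input pair $[F'\ b]$ belongs to $\mathcal S_{\Gamma'}$.

(ii) For each $\theta'>0$ there is $Q$ such that, with probability at least $1-\eta/2$,
$$\Big|b-\sum_{i=0}^{n-1}\beta_iF'^iy\Big|<\theta'\quad\text{for some }\beta\text{ with }|\beta|_1\le Q.\qquad\square$$

**Proof:** First fix $(A,B,K,y)$.

*The pair $(F',b)$ is almost surely stabilizable.* Call $K'$ exceptional if there exist $z\in\mathbb C^n$ and $\mu\in\mathbb C$ with
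$$z^\top F'=\mu z^\top,\qquad z^\top b=0,\qquad z^\top B\ne0.$$
Since $b=F'y-(A+BK)y$, such a pair satisfies $z^\top(\mu I-A-BK)y=0$. This equation does not involve $K'$. As $y\ne0$, it defines a subvariety of $\mathbb{CP}^{n-1}\times\mathbb C$ of dimension at most $n-1$.

For each of its points with $z^\top B\ne0$, the equation $z^\top BK'=z^\top(\mu I-A)$ confines $K'\in\mathbb C^{m\times n}$ to an affine subspace of codimension $n$. The exceptional gains thus form a constructible set of dimension at most $mn-1$. This set lies in the zero set of a nonzero polynomial, so it has probability zero.

For any other $K'$, a left eigenvector of $F'$ that annihilates $b$ also annihilates $B$, and hence is a left eigenvector of $A$. By the Hautus test for $(A,B)$, its eigenvalue lies in the open unit disc. So $(F',b)$ is stabilizable.

*Almost surely, $b\in\operatorname{span}\{F'^iy:i<n\}$.* We follow Heymann's construction [19]. Let $\mathcal V$ be the smallest $A$-invariant subspace containing $y$ and $\operatorname{im}B$. It contains every $F'^iy$. Starting from $y_0=y$, choose $y_{i+1}=Ay_i+Bu_i$ linearly independent of its predecessors for as long as possible. When the process stops, the span of the $y_i$ contains $\operatorname{im}B$ and is $A$-invariant, so it equals $\mathcal V$. For a gain with $K'y_i=u_i$, the matrix $[y\ F'y\ \cdots\ F'^{n-1}y]$ has rank $\dim\mathcal V$. Its minors are polynomials in $K'$, so it has this rank almost surely.

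*Uniformity.* For an integer $l$, let $O_l$ be the set of $(A,B,K,y,K')$ for which $(F',b)$ is stabilizable, and both $[F'\ b]$ and its Riccati solution have norm less than $l$. These sets are open and increasing. By Fatou's lemma, the probability of $O_l$ is lower semicontinuous in $(A,B,K,y)$. We have shown that it tends to $1$ pointwise. The sets of parameters on which it exceeds $1-\eta/2$ therefore form an increasing open cover of a compact set, and one $l$ suffices. This proves (i). The same argument, applied to the open condition in (ii) with $Q=l$, proves (ii). ■

### B. The update law and its guarantees

The redesigned gain will have the form $K'+(K'-K)yf$, with $f$ a row vector, and may grow from one cycle to the next. We therefore reset it once every $R$ cycles.

Given $\varepsilon>0$, choose an integer $R$ and $\eta\in(0,\frac14]$ with $(2+1/R)/(1-\eta)\le2+\varepsilon$. Then fix the parameters in the following order.

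- Put $\kappa_0=1$. For $\ell\in[0,R-1]$, let $\Gamma_\ell$ be given by Lemma 3(i) with $\bar\kappa=\kappa_\ell$, and put $\kappa_{\ell+1}=1+(1+\kappa_\ell)\sqrt{\Gamma_\ell}$. Let $\kappa=\kappa_R$.
- Apply Proposition 2 to each $\Gamma_\ell$, and call the resulting horizons $H_\ell$. Let $\varepsilon_0$ be the smallest of the resulting tolerances. Let $C_0$ and $\sigma_0\in[\rho,1)$ bound the other constants from above. Put $H=n+\max_\ell H_\ell$ and $r=\varepsilon_0/(1+\kappa)$.
- Put $\theta'=\varepsilon_0/(2(2\Gamma)^H)$, and take $Q$ from Lemma 3(ii) with $\bar\kappa=\kappa$.
- Put $\theta=\min\{\frac12,r,\theta'/(4+3Q)\}$, and take $\sigma,\tau,\Omega,T,\delta$ from Proposition 3.

**Algorithm 2.** Start as in Algorithm 1. In cycle $i=0,1,\dots$, let $\ell=i\bmod R$ and proceed as follows.

1. *Wait.* Let $k_0$ be the first alarm at least $T$ steps after the last redesign. If $\ell=0$, set the gain to zero at $k_0$. Call the current gain $K$.
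2. *Draw.* At the first regular alarm $k_1\ge k_0+T$, with direction $y$, switch to a random gain $K'$ as in Lemma 3.
3. *Redesign.* At time $k_1+H$, form (9). Let $\hat\beta$ minimize $|q_1-p_1-\sum_{s=0}^{n-1}\beta_sq_s|$ over $|\beta|_1\le Q$, and put $\hat g_t=\sum_{s=0}^{n-1}\hat\beta_sq_{s+t-1}$ for $t\in[1,H_\ell]$. Switch to
$$K'+(K'-K)\,y\,\mathcal L_{\Gamma_\ell}(0,\hat g).$$

By induction, $\|K\|\le\kappa_\ell$ at the end of Step 1, and all gains have norm at most $\kappa$.

**Theorem 2.** For any $n,m,\Gamma$ and $\varepsilon>0$, Algorithm 2 has the following properties under the Standing Assumption, with $\nu$ defined by the above $\delta\le r$.

(i) For all $k$, $\ \mathbb E\,J(k)\le(2+\varepsilon)\big(1+\mathbb E\,\nu(0,k)\big)$.

(ii) Almost surely on the event $\nu(0,\infty)<\infty$, the number of episodes is finite and the state is bounded.

(iii) There exist $T_a,p>0$ and $\lambda\in(0,1)$ such that, if (4) holds almost surely with a deterministic $\nu_0$, then
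$$\mathbb E|x(k)|^p\le c\big(\lambda^k|x(0)|^p+\bar w^p\big).$$

The constants depend only on $n,m,\Gamma,\varepsilon$, and $c$ also on $\nu_0$. □

**Proof:** Call a draw *successful* if both events of Lemma 3 occur for $[A\ B]=\Theta(k_1-1)$ and $\Gamma'=\Gamma_\ell$. Given the past, this has probability at least $1-\eta$.

We claim that if a cycle has a successful draw and the next cycle opens at $k_0'$, then $\nu(k_0,k_0')\ge1$. Suppose not. Proposition 3(ii) gives $|q_1-p_1-b|\le2\theta$ and $|q_s-F'^sy|\le\theta$. The minimum in Step 3 is thus at most $\theta'+(2+Q)\theta$, and
$$\Big|b-\sum_s\hat\beta_sF'^sy\Big|\le\theta'+2(2+Q)\theta.$$
Since $\|F'\|\le2\Gamma$,
$$|\hat g_t-F'^{t-1}b|\le(2\Gamma)^H\big(\theta'+(4+3Q)\theta\big)\le\varepsilon_0.$$
So Proposition 2 applies to $[F'\ b]$ and $f=\mathcal L_{\Gamma_\ell}(0,\hat g)$. On $[A\ B]$, the redesigned gain gives the closed-loop matrix $F'+bf$. The actual closed-loop matrices on $[k_0'-T,k_0'-1]$ lie within $(1+\kappa)r=\varepsilon_0$ of it. This contradicts Proposition 3(iii) and proves the claim.

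Let $D(s,k)$ and $S(s,k)$ count the draws and the successful draws in $[s,k]$. The claim implies
$$S(0,k)\le1+\nu(0,k),\qquad S(s,k)\le2+\nu(s,k).\tag{15}$$

(i) We have $J(k)\le(2+1/R)D(0,k)$ and $\mathbb E\,S(0,k)\ge(1-\eta)\mathbb E\,D(0,k)$. The result follows from (15).

(ii) The process $2^{D(s,k)-2S(s,k)}$ is a nonnegative supermartingale in $k$ with mean at most $1$, since each draw multiplies it by a factor of conditional mean at most $2\eta+\frac12\le1$. It is therefore almost surely bounded. By (15), $D(0,\infty)$ is almost surely finite when $\nu(0,\infty)$ is.

As in Theorem 1, Lemma 1 applies to the opening, drawing and redesign times. Here $E(s,k)\le3(D(s,k)+2)$. Defining $p$ by $(\Lambda/\sigma)^{9Tp}=2$, we get
$$\pi(s,k)^p\le\sigma^{p(k-s)/2}\,2^{D(s,k)+3+\nu(s,k)}.\tag{16}$$
Boundedness now follows from (10).

(iii) Let $\bar\nu=\nu_0+(k-s)/T_a$. The supermartingale bound and (15) give $\mathbb E\,2^{D(s,k)}\le4^{2+\bar\nu}$. Choose $T_a$ with $2^{3/T_a}\le\sigma^{-p/4}$, and set $\lambda=\sigma^{p/4}$. By (16),
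$$\mathbb E\,\pi(s,k)^p\le2^{7+3\nu_0}\lambda^{k-s}.$$
Raising (10) to the power $p$ and bounding the maxima by sums completes the proof. ■

## VIII. Lower bounds

The next result applies to all update laws. It places no restriction on their memory, their triggering rule or the size of their gains.

**Theorem 3.** Let $\bar w>0$, $\Gamma\ge5$ and $x(0)=0$, and let $N\ge0$ and $T_d\ge1$ be integers. Put $m^*=m+1$ if $n>m$, and $m^*=m$ otherwise. All plants and disturbances below satisfy the Standing Assumption.

(i) For every deterministic law, there are a plant with at most $N$ changes, at least $T_d$ steps apart, and a disturbance, for which either the state is unbounded or $J(\infty)\ge m^*(N+1)$.

(ii) The same alternative holds for some eventually constant plant with $\Delta(k)\le1/T_d$ for all $k$ and $\sum_k\Delta(k)\le6N$.

(iii) Let $(n,m)\ne(1,1)$. For every randomized law, there are a random plant with at most $N$ changes, at least $T_d$ steps apart, and a disturbance, both causal as in Section VII, for which either the state is unbounded with positive probability or
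$$\mathbb E\,J(\infty)\ge\Big(2-\frac4{\sqrt{\Gamma-1}-1}\Big)(N+1).\qquad\square$$

**Proof:** For a unit vector $v\in\mathbb R^n$, $a\ge0$ and $b\in\mathbb R^m$, let
$$\Theta_{a,b,v}=[\,avv^\top\ \ vb^\top\,].$$
Its norm is $\sqrt{a^2+|b|^2}$. If $b\ne0$, the deadbeat gain $-abv^\top/|b|^2$ shows that $P\preceq(1+a^2/|b|^2)I$. If $a=0$, then $P=I$. These facts place all plants used below in $\mathcal S_\Gamma$.

A *round* starts at a time $s$ with $x(s)=0$, uses a constant plant $\Theta_{a,b,v}$, and begins with $w(s)=\bar wv$. The state then has the form $\chi(k)v$, with closed-loop factor
$$\phi(k)=a+b^\top K(k)v.$$
For $k>s$, take $w(k)=0$ if $|\phi(k)|>1$. Otherwise take $w(k)=-\operatorname{sat}(\phi(k)\chi(k))\,v$, with saturation level $\bar w$. The round ends when the state returns to zero, which requires a gain with $|\phi|\le1$.

If a round never ends and has finitely many episodes, its final factor satisfies $|\phi|>1$, and the state is unbounded. So we may assume that every round ends, almost surely in case (iii). We play $N+1$ rounds, with $w=0$ between them.

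(i) Take $a=2$. If $n>m$, choose $v\in\ker K(s)$; otherwise choose any $v$. Run the law on the fictitious continuation $x(k)=2^{k-s-1}\bar wv$, $k>s$. Let $k_1<k_2<\cdots$ be the resulting episodes after $k_0:=s$.

The vectors $K(k_j)v$ with $0\le j\le m^*-2$ span at most $m-1$ dimensions. Choose a unit vector $b$ orthogonal to them, with its sign such that $b^\top K(k_{m^*-1})v\ge0$. Conditions that involve nonexistent episodes are dropped.

On $\Theta_{2,b,v}$, the true trajectory coincides with the fictitious one up to time $k_{m^*-1}$, and the gain selected then gives $\phi\ge2$. The round therefore contains at least $m^*$ episodes. Waiting $T_d$ steps between rounds proves (i).

(ii) Between rounds, move the plant along the segments
$$\Theta_{2,b,v}\to\Theta_{0,b,v}\to0\to\Theta_{0,b',v'}\to\Theta_{2,b',v'}$$
in $6T_d$ steps of size $1/T_d$. The state is zero throughout, so the gains do not depend on $(b',v')$. These vectors can thus be computed in advance as in (i).

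(iii) Since $(n,m)\ne(1,1)$, there are unit vectors $b,v$ with $b^\top K(s)v=0$. Use $\Theta_{a,\beta b,v}$, with $a=\sqrt{\Gamma-1}\ge2$ and a fresh $\beta$ uniform on the real interval $[1,2]$.

Until the first episode of the round, $\phi=a$, and the trajectory does not depend on $\beta$. Hence, given the past, the first new gain $K'$ and the number $f=b^\top K'v$ are independent of $\beta$. The inequality $|a+\beta f|\le1$ requires $|f|\ge(a-1)/2$, and confines $\beta$ to an interval of length $2/|f|$. Its probability is therefore at most $4/(a-1)$. In every other case, the round needs a second episode. Waiting $T_d$ steps between rounds and summing over them proves (iii). ■

A plant with at most $N$ changes satisfies $\nu(0,\infty)\le N$, and hence (4) with $\nu_0=N$. Theorems 1 and 3(i) therefore give the exact minimax value.

**Corollary 1.** Let $n>m$, $\Gamma\ge5$ and $\bar w>0$. Consider the deterministic laws that keep the state bounded for all plants with at most $N$ changes and all disturbances, under the Standing Assumption. The least worst-case number of episodes of such a law on these plants is exactly $(m+1)(N+1)$. □

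Theorem 3(ii) shows that the drift term in Theorem 1 is also optimal, up to a factor depending only on $\Gamma$, however slow the drift.

**Remark 1.** When $\bar w>0$, a bound such as $\Gamma$ is indispensable for deterministic laws. Given any $l$, run the fictitious trajectory of item (i) until its $l$-th episode, or its last one if there are fewer. Let $K$ be the gain at that point. For small $b\ne0$, the stabilizable time-invariant plant $\Theta_{2-b^\top Kv,\,b,\,v}$ reproduces this trajectory, because the disturbance can absorb the finitely many mismatches. So either the state is unbounded or there are at least $l$ episodes. □

## IX. Conclusions

A controller that is told the current model can follow a piecewise constant plant with one episode per change. We have determined what it costs to learn the model instead, from gain changes alone and under bounded disturbances. The worst-case cost is $m+1$ episodes per change for deterministic laws when $n>m$, and asymptotically two for randomized laws. The deterministic law also tolerates slow drift, and its window length and guarantees do not depend on the state dimension.

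Some questions remain. For $n\le m$, the deterministic bounds differ by one episode per change. The dependence of the constants on $\Gamma$ has not been optimized, and the overshoot bound in Theorem 1 is exponential in $mT$. The constants of the randomized law come from a compactness argument and depend on $n$. It would be interesting to know how many episodes randomized laws need when their guarantees must be independent of $n$.

## Appendix: Proof of Proposition 2

Throughout, $c$ denotes constants that depend only on $\Gamma$, and in particular not on $H$.

*Exact data.* Suppose first that $\widehat G_t=(A+BK_0)^{t-1}B$. Then $X_1=B$ and $X_{t+1}=AX_t+BU_t$. Problem (5) separates over columns, and its solution is linear in the initial state. So, for each unit vector $v$, $(x_t,u_t)=(X_tv,U_tv)$ is the optimal trajectory from $x_1=Bv$. By (2), its cost equals
$$x_1^\top Px_1+\sum_{t<H}(u_t-K_*x_t)^\top(I+B^\top PB)(u_t-K_*x_t)+x_H^\top(\Gamma I-P)x_H.$$
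The last term is nonnegative. Comparison with the LQR trajectory gives
$$\sum_{t<H}|u_t-K_*x_t|^2\le\Gamma|F_*^{H-1}Bv|^2.$$
Using (3) and $X_{t+1}=F_*X_t+B(U_t-K_*X_t)$, we obtain
$$\|U_t-K_*X_t\|\le c\rho^H,\qquad\|X_t-F_*^{t-1}B\|\le c\rho^H,\qquad t<H.\tag{17}$$

*Inexact data.* In stacked form, $X=\Phi_0+\Phi U$, where the blocks of $\Phi_0$ and $\Phi$ are fixed polynomials in $K_0$ and the $\widehat G_t$. With $W=\operatorname{diag}(I,\dots,I,\Gamma I)$, the solution of (5) is
$$U=-(I+\Phi^\top W\Phi)^{-1}\Phi^\top W\Phi_0.$$
The inverse has norm at most $1$. Hence, within distance $1$ of the exact data, $(X,U)$ is Lipschitz in $\widehat G$ for the spectral norm, with a constant depending only on $\Gamma$ and $H$. Once $H$ is fixed, we choose $\varepsilon_0$ so small that each $X_t$ and $U_t$ moves by at most $\rho^H$. Then (17) still holds, with a larger $c$.

*The fitted gain.* By (3), $K_*$ is feasible in (6), so $\|U_t-KX_t\|\le c\rho^H$ for $t<H$. Put $D=K-K_*$, so that $\|D\|\le2\sqrt\Gamma$. From (17) for $t<H$ and (3) for $t\ge H$,
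$$\|DF_*^{t-1}B\|\le c\rho^{\max\{t,H\}},\qquad t\ge1.$$
With $\sigma_1=(1+\rho)/2$, it follows that
$$\sum_{t\ge1}\sigma_1^{-t}\|DF_*^{t-1}B\|\le c(\rho/\sigma_1)^H.$$
Fix $H\ge2$ so that the right-hand side is at most $\frac12$.

*Stability.* Let $F=A+BK$, $x_t=F^tx_0$ and $v_t=Dx_t$. Then
$$x_t=F_*^tx_0+\sum_{s=1}^tF_*^{s-1}Bv_{t-s}.$$
Multiplying by $D$ and arguing by induction gives $|v_t|\le4\Gamma\sigma_1^t|x_0|$. Substituting back gives $\|F^t\|\le C_0\sigma_1^t$, with $C_0$ depending only on $\Gamma$.

The norm $|x|_\star=\sup_{t\ge0}\sigma_1^{-t}|F^tx|$ satisfies $|x|\le|x|_\star\le C_0|x|$. Any matrix within $\varepsilon_0$ of $F$ has induced $\star$-norm at most $\sigma_1+C_0\varepsilon_0$. Reducing $\varepsilon_0$ so that this is at most $\sigma_0:=(1+\sigma_1)/2$ completes the proof. ■
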